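\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{propos}{Proposition}
\newtheorem{corr}{Corollary}
\newtheorem{assume}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cV}{\mathcal V}
\newcommand{\Fr}{\mathrm F}
\newcommand{\ud}{\underline d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Bin}{Bin}

\title{\bf One Optimal Change-Point Test for Every Spectral Distance
Between Text Networks with a Growing Vocabulary}
\author{Claude}
\date{Autonomous unpublished manuscript}

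\begin{document}
\maketitle

\begin{abstract}
We determine how much text is needed to detect changes in a word-co-occurrence
network whose vocabulary may be larger than the text itself. Such networks are
commonly compared through a distance $\|f(L)-f(L')\|_{\Fr}$ between
trace-normalized Laplacians, where $f$ is a power, a regularized logarithm, a
heat kernel, or another function chosen by the analyst. For independently
sampled co-occurrences, we construct one test that does not involve $f$ and is
minimax optimal for every bounded $f$ at once. Its separation radius is given,
up to absolute constants, by an explicit two-point modulus of $f$. The result
is nonasymptotic in the vocabulary size $m$, the sample size, and the error
probability. It needs no lower bound on degrees or eigenvalues.

A multiscale scan built from the test attains the detection boundary for
multiple change-points, including its logarithmic term. A fixed change in the
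square-root Laplacian, which has order $m^2$ coordinates, is detectable from
order $m^{2/3}$ co-occurrences. For the Laplacian power $\alpha\in(0,1]$,
detection is consistent uniformly over all vocabularies exactly when
$\alpha>1/2$, and it has the parametric rate exactly when $\alpha\ge5/6$. Under
a degree floor, the same test is also optimal for the direct co-occurrence and
shared-context views. The main tool is a dimension-free exponential inequality
for a leave-two-out resolvent statistic.
\end{abstract}

\noindent{\it Keywords:} Closeness testing; Graph Laplacian; Minimax
separation; Power--Euclidean metric; Structural breaks.

\section{Introduction}
\label{sec:intro}

Change-point analysis of network data usually starts with the choice of a
distance. The power--Euclidean and Procrustes distances of \citet{Dryden2009}
were brought to word-co-occurrence Laplacians by \citet{Severn2022}.
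Log-Euclidean distances have been used for dynamic social networks
\citep{Luo2024}, and heat kernels give diffusion distances
\citep{Hammond2013}. These choices emphasize different parts of the spectrum,
and each comes with its own statistic. An analyst would like to know what can
be detected in each distance and what is lost by choosing the wrong one.

Both questions are difficult for text, because vocabularies are large and most
words are rare. \citet{Chen2026} develop change-point methods for text networks
using powers of the trace-normalized Laplacian and two degree-normalized views,
one for direct co-occurrence and one for shared context. Their main theory
fixes the vocabulary and takes the Laplacian power to be one. They note that
fractional powers are only H\"older continuous without a spectral floor, and
they leave open both a growing-vocabulary theory and recovery guarantees for
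multiple changes. Their argument requires the empirical network to be close to
its population version. This fails when many words have been seen once or not
at all.

Minimax theory for networks is available mainly for distances between expected
adjacency matrices. Examples are the two-sample results of
\citet{Ghoshdastidar2020} and the change-point results of \citet{Wang2021} and
\citet{Fan2025}. Count-based and topic-based methods for text are reviewed by
\citet{Milosevic2026}. A separate literature tests whether two discrete
distributions are equal from fewer observations than there are categories
\citep{Batu2013,Chan2014,DK2016,DKW2018,DGKPP2021}. It gives sharp answers for
several particular distances between frequency vectors. In the language of
networks, it covers Laplacians that commute and have known eigenvectors.

This paper treats arbitrary Laplacians and arbitrary spectral distances. There
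are four contributions. First, we give one formula for the minimax separation
radius in the distance $\|f(L)-f(L')\|_{\Fr}$, valid for every bounded $f$ and
at exponentially small error probabilities. Second, we show that a single
test attains this radius for all $f$ simultaneously, so the distance need not
be chosen before testing. Third, we obtain matching upper and lower bounds for
detecting an unknown number of changes. Fourth, we evaluate the boundary for
each network representation in \citet{Chen2026}: the Laplacian powers, the
direct view, and the shared-context view.

Section~\ref{sec:background} describes the earlier results and tools that we
use. Section~\ref{sec:method} defines the statistic and the scan, and
Section~\ref{sec:theory} states their properties. Section~\ref{sec:conclude}
discusses the limits of the results. All proofs are in
Section~\ref{sec:proofs}.

\section{Background}
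\label{sec:background}

\subsection{Closeness testing for frequency vectors}

Suppose that two samples are drawn from unknown distributions on $m$
categories. At a constant error probability, separating equality from Hellinger
distance $\epsilon$ requires a sample size of order
\begin{equation}
\min\{m^{2/3}\epsilon^{-8/3},\;m^{3/4}\epsilon^{-2}\}
\label{eq:classical}
\end{equation}
\citep{DK2016,DKW2018}. For total variation distance, \citet{Chan2014} found
the optimal sample size and \citet{DGKPP2021} found its dependence on the error
probability. A recurring device is to count coincidences and to give less
weight to categories that appear often. The lower bounds perturb pairs of
categories \citep{Paninski2008} or hide rare changing categories among frequent
unchanging ones \citep{Batu2013}. We use both kinds of construction.

\subsection{From frequency vectors to Laplacians}

A network on $m$ words is a distribution on $\binom m2$ pairs. Applying
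\eqref{eq:classical} to the pairs would call for order $m^{4/3}$ observations.
To do better, one should give less weight to the large eigenvalues of the
Laplacian. Its eigenvectors, however, are unknown, and they cannot be estimated
from fewer than $m$ pairs.

We use resolvents of the pooled empirical Laplacian for this purpose.
Resolvents also appear in spectrally regularized kernel tests
\citep{Hagrass2024}. The quadratic form that we estimate is a weighted version
of the Bogoliubov--Kubo--Mori metric \citep{Petz1996}, and a related matrix
$\chi^2$ divergence underlies quantum state certification
\citep{Badescu2019}. We compare two spectra through the squared overlaps of
their eigenvectors, as in \citet{Nussbaum2009}, and express the rate through a
modulus, in the spirit of \citet{Donoho1991}. The main new step is a
deterministic bound on the effect of deleting one observation. It lets us apply
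the entropy method \citep{Wu2000,Boucheron2003,Bachmann2016} without showing
that the empirical Laplacian is close to its expectation.

\section{Methodology}
\label{sec:method}

\subsection{From co-occurrences to Laplacians and spectral distances}

The vocabulary is $\{1,\ldots,m\}$. A co-occurrence is an unordered pair
$e=\{a,a'\}$ of distinct words, and a \emph{network} is a probability
distribution $P$ on such pairs. Let $b_e\in\mathbb R^m$ be the unit vector with
entries $1/\sqrt2$ and $-1/\sqrt2$ at $a$ and $a'$. The trace-normalized
Laplacian of $P$ is
$$
L_P=\sum_eP(e)\,b_eb_e^\top .
$$
For a real function $f$, applied to the eigenvalues, define
$$
d_f(P,Q)=\|f(L_P)-f(L_Q)\|_{\Fr}.
$$
The choices $x^\alpha$, $\log(x+\lambda)$ and $e^{-\lambda x}$ give the
power--Euclidean, regularized log-Euclidean and diffusion distances.

Let $D_P$ be the diagonal part of $L_P$. When $D_P$ is invertible, the direct
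view is $S_P=D_P^{-1/2}(D_P-L_P)D_P^{-1/2}$. The shared-context view is
$\off(S_P^2)$, where $\off$ sets the diagonal to zero. Up to vectorization,
these are the two raw views of \citet{Chen2026}. We apply no dimension
reduction to them.

\subsection{A leave-two-out resolvent statistic}

Consider two blocks of $N$ co-occurrences each, and a target error probability
$e^{-\ell}$ with $1\le\ell\le N$. Draw two independent $\Poi(N/2)$ variables.
If either exceeds $N$, do not reject. Otherwise take that many co-occurrences
from the start of the corresponding block. Write $b_1,\ldots,b_\nu$ for the
vectors of the pooled co-occurrences. Put $\sigma_i=1$ for those from the first
block and $\sigma_i=-1$ for the others. Let
$$
H=\sum_{i=1}^\nu b_ib_i^\top,
\qquad
H_{-ij}=H-b_ib_i^\top-b_jb_j^\top .
$$
We abbreviate $H+tI$ to $H+t$. For a weight function $\eta$, define
\begin{equation}
F_\eta=\sum_{i\ne j}\sigma_i\sigma_j
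\int_{10}^\infty\eta(t)\,\{b_i^\top(H_{-ij}+t)^{-1}b_j\}^2\,dt .
\label{eq:statistic}
\end{equation}
The test statistic is $F=F_\omega$, where
\begin{equation}
\omega(t)=\min\left\{1,\sqrt{\frac{\ell}{m}+\frac tT}\right\},
\qquad T=\frac{10N}{\ell}.
\label{eq:weight}
\end{equation}
The quantity in braces in \eqref{eq:statistic} is proportional to the voltage
across edge $j$ when a unit current is sent between the ends of edge $i$. The
circuit consists of all other observed edges, with every word grounded through
conductance $t$. Thus $F$ is large when strongly coupled co-occurrences tend to
come from the same block. By \eqref{eq:woodbury} below, all terms at a given
$t$ can be computed from the single matrix $(H+t)^{-1}$.

\subsection{Calibration and the multiscale scan}

Let $F^*$ be the statistic recomputed with independent uniform signs in place
of the $\sigma_i$, and let $\Pp^*$ denote probability over these signs. The
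\emph{resolvent test} rejects when
$$
\Pp^*(F^*\ge F)\le e^{-\ell}.
$$
Apart from the data, it depends only on $m$, $N$ and $\ell$.

Now let $e_1,\ldots,e_n$ be a time-ordered sequence of co-occurrences, and fix
$0<\delta\le1/12$. For each power of two $N\le n/3$, put
$\ell_N=2\log(n/N)+\log(1/\delta)$, and discard the scales with $\ell_N>N$. A
\emph{window} is an index interval $(s,s+3N]\subset(0,n]$ with $s$ a multiple
of $N$. In each window, apply the resolvent test with $\ell=\ell_N$ to the
first and last thirds. Go through the rejected windows in order of increasing
length, and report a window if it is disjoint from those already reported. This
way of combining local tests follows \citet{Baranowski2019} and
\citet{Pilliat2023}.

\section{Theoretical Properties}
\label{sec:theory}

Throughout, $c$ and $C$ are positive absolute constants that may change from
line to line. In particular, they do not depend on $f$.

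\subsection{Assumptions and the spectral modulus}

\begin{assume}[Sampling]
\label{as:sampling}
The co-occurrences are independent. In the two-sample problem, those in the
first block have law $P$ and those in the second have law $Q$. In the
change-point problem, $e_i$ has law $P_i$.
\end{assume}

\begin{assume}[Spectral range]
\label{as:range}
Every network under consideration satisfies $\|L_P\|_{\mathrm{op}}\le1/2$.
\end{assume}

Since $L_P\preceq2D_P$, Assumption~\ref{as:range} holds whenever no word takes
part in more than half of the co-occurrences. The upper bounds remain true
without it, by the same proofs, if $[0,1/2]$ is replaced by $[0,1]$ in
\eqref{eq:modulus}. Corollary~\ref{cor:mixing} relaxes independence.

For $m,N,\ell\ge1$, put
$$
M(z)=\min\{m,1/z\},
\qquad
\Lambda(z)=\ell+\sqrt{\ell M(z)} .
$$
For $x\ne y$, let
$$
K(x,y)=\min\left\{M(x+y),\ \frac{z\Lambda(z)}{N(x-y)^2}\right\},
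\qquad z=x+y+\frac1N .
$$
The \emph{spectral modulus} of a bounded function $f$ on $[0,1/2]$ is
\begin{equation}
\Omega_f(m,N,\ell)
=\sup_{x\ne y\in[0,1/2]}K(x,y)\,\{f(x)-f(y)\}^2 .
\label{eq:modulus}
\end{equation}
For nearby $x$ and $y$, one may read $K(x,y)$ as the number of eigenvalues that
can move from $x$ to $y$ unnoticed. If $m$, $N$ and $\ell$ change by bounded
factors, then so do $K$ and $\Omega_f$, uniformly in $f$. We refer to this as
\emph{stability} of the modulus.

\subsection{Mean and concentration of the statistic}

In this subsection the blocks are treated as unlimited, so that the labeled
co-occurrences form a Poisson process with intensities $NP/2$ and $NQ/2$ for
the two signs. Put $\bar H=N(L_P+L_Q)/2$ and $\bar\Delta=N(L_P-L_Q)/2$, and let
$$
\cJ=\int_{10}^\infty\omega(t)\,
\tr\{(\bar H+t)^{-1}\bar\Delta(\bar H+t)^{-1}\bar\Delta\}\,dt .
$$

\begin{propos}[One signal controls every distance]
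\label{prop:mean}
Let $N,\ell\ge1$. Then $\E F\ge\cJ$ and $0\le\cJ\le N$, and $\E F=0$ if $P=Q$.
Under Assumption~\ref{as:range}, every bounded $f$ satisfies
\begin{equation}
d_f(P,Q)^2\le\Omega_f(m,N,\ell)\,(3+C\cJ/\ell).
\label{eq:domination}
\end{equation}
\end{propos}

By Proposition~\ref{prop:mean}, it suffices to detect the pairs with
$\cJ\ge C\ell$. To bound the fluctuations of $F$, let $\nabla_kY$ denote a
statistic $Y$ minus its value after observation $k$ is deleted. Define
$\omega_*(t)=\min\{1,\ell/m\}$ for $t<T$ and $\omega_*(t)=1$ for $t\ge T$.

\begin{lemma}[Effect of one deletion]
\label{lem:deletion}
Let $1\le\ell\le N$. There are absolute constants $C_1$ and $B$ such that
$\cV=F_{\omega_*}+C_1(\ell+\nu/T)$ is nonnegative and, for both $Y=F$ and
$Y=\cV$,
$$
\max_k|\nabla_kY|\le B,
\qquad
\sum_{k=1}^\nu(\nabla_kY)^2\le B\cV .
$$
These bounds hold for all unit vectors $b_1,\ldots,b_\nu$ and all signs.
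\end{lemma}

A deletion changes the resolvent in every term of \eqref{eq:statistic}.
Lemma~\ref{lem:deletion} shows that the total effect is nevertheless bounded,
whatever the dimension and the shape of the graph.

\begin{propos}[Exponential inequality]
\label{prop:concentration}
There is an absolute constant $C_0\ge4$ such that, for all $P,Q$ and
$1\le\ell\le N$,
$$
\Pp\left\{|F-\E F|\ge\tfrac12\E F+C_0\ell\right\}\le e^{-4\ell}.
$$
\end{propos}

\subsection{Simultaneous minimax optimality}

\begin{theorem}[One test for every spectral distance]
\label{thm:main}
Suppose that Assumptions~\ref{as:sampling} and~\ref{as:range} hold, that
$m\ge16$, and that $1\le\ell\le N$.
\begin{enumerate}
\item[(i)] If $P=Q$, the resolvent test rejects with probability at most
$e^{-\ell}$. It rejects with probability at least $1-e^{-\ell}$ if
$$
d_f(P,Q)^2>C\,\Omega_f(m,N,\ell)\quad\text{for some bounded }f .
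$$
\item[(ii)] Let $f$ be bounded and nonconstant on $[0,1/2]$. No test, even a
randomized one designed for this $f$, has error probability at most $e^{-\ell}$
both for all $P=Q$ and for all pairs with
$d_f(P,Q)^2\ge c\,\Omega_f(m,N,\ell)$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} requires no smoothness or monotonicity of $f$. Its lower
bound uses only networks supported on a known set of disjoint word pairs, which
are frequency vectors. So, in the worst case and for every $f$, comparing two
networks on $m$ words is no harder than comparing two frequency vectors with
order $m$ categories.

\subsection{Multiple change-points}

Let $\tau_1<\cdots<\tau_J$ be the indices with $P_{\tau}\ne P_{\tau+1}$, and
put $\tau_0=0$ and $\tau_{J+1}=n$. The spacing of the $j$th change is
$N_j=\min\{\tau_j-\tau_{j-1},\tau_{j+1}-\tau_j\}$. An interval \emph{contains}
the change $\tau$ if it includes $\tau$ and $\tau+1$. A reported family of
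disjoint intervals is \emph{valid} if each of them contains a change. It
\emph{isolates} $\tau_j$ if one of them contains $\tau_j$ and no other change.

\begin{theorem}[Detection boundary for multiple changes]
\label{thm:multiple}
Suppose that Assumptions~\ref{as:sampling} and~\ref{as:range} hold, that
$m\ge32$, and that $0<\delta\le1/12$.
\begin{enumerate}
\item[(i)] With probability at least $1-\delta$, the output of the scan is
valid and isolates every $\tau_j$ for which some bounded $f$ satisfies
\begin{equation}
d_f(P_{\tau_j},P_{\tau_j+1})^2
>C\,\Omega_f\Bigl(m,N_j,\log\frac{n}{\delta N_j}\Bigr).
\label{eq:boundary}
\end{equation}
\item[(ii)] Let $f$ be bounded and nonconstant on $[0,1/2]$, let $N\le n/2$,
and suppose that $\ell=\log\{n/(\delta N)\}\le N$. For every procedure there is
a sequence of networks on which, with probability greater than $\delta$, the
output is invalid or fails to isolate a change with spacing $N$ and
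$d_f^2\ge c\,\Omega_f(m,N,\ell)$.
\end{enumerate}
\end{theorem}

The function $f$ in \eqref{eq:boundary} may differ from one change to the next,
and undetectably small changes may be present. If all changes satisfy
\eqref{eq:boundary}, the number of reported intervals equals $J$ on the event
in (i). The proof also shows that the interval isolating $\tau_j$ has length at
most $3N$, where $N\le N_j/8$ is any scale of the scan at which the condition
of Theorem~\ref{thm:main}(i) holds.

\begin{corr}[Dependent co-occurrences]
\label{cor:mixing}
Suppose that $e_i$ has marginal law $P_i$. Suppose also that, for every $s$,
the joint law of $(e_i)_{i\le s}$ and $(e_i)_{i\ge s+g}$ is within total
variation $\beta(g)$ of the product of their laws. Then
Theorem~\ref{thm:multiple}(i) holds for the subsequence $e_g,e_{2g},\ldots$,
with its own length and spacings, with probability at least
$1-\delta-n\beta(g)$.
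\end{corr}

Under geometric absolute regularity one may take $g$ of order
$\log(n/\delta)$. This costs a logarithmic factor in the required spacing. We
do not claim that this factor is necessary.

\subsection{Laplacian powers and the two graph views}

\begin{corr}[Power--Euclidean and Procrustes distances]
\label{cor:power}
Let $f(x)=x^\alpha$ with $0<\alpha\le1$. Up to factors depending only on
$\alpha$,
$$
\Omega_f(m,N,1)\asymp\frac1N+
\begin{cases}
m^{3/2-2\alpha}N^{-1}+m^{1-\alpha/2}N^{-2\alpha},& m\le N,\\[2pt]
m^{1-\alpha}N^{-3\alpha/2},& N\le m\le N^{3/2},\\[2pt]
m^{1-2\alpha}+N^{3/2-3\alpha},& m\ge N^{3/2}.
\end{cases}
$$
For $\alpha=1/2$ and every $1\le\ell\le N$,
\begin{equation}
\Omega_f(m,N,\ell)\asymp
\min\left\{1,\ \frac{\ell+\sqrt m\,\{\ell\min(m,N)\}^{1/4}}{N}\right\}.
\label{eq:root}
\end{equation}
Theorems~\ref{thm:main} and~\ref{thm:multiple} also hold, with the modulus
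\eqref{eq:root}, for the Procrustes distance
$\min_O\|L_P^{1/2}-OL_Q^{1/2}\|_{\Fr}$, the minimum being over orthogonal $O$.
\end{corr}

Hence $\sup_m\Omega_f(m,N,1)$ tends to zero exactly when $\alpha>1/2$, and it
is of order $1/N$ exactly when $\alpha\ge5/6$. Solving \eqref{eq:root} for $N$
shows that detecting a small square-root distance $\epsilon$ takes order
$$
\ell\epsilon^{-2}+
\min\{m^{2/3}\ell^{1/3}\epsilon^{-8/3},\ m^{3/4}\ell^{1/4}\epsilon^{-2}\}
$$
co-occurrences. For networks of disjoint pairs and constant $\ell$, this
reduces to \eqref{eq:classical}.

The two views are not functions of the spectrum of $L_P$. They also give rare
words the same weight as frequent ones, so their boundary depends on a degree
floor.

\begin{theorem}[Direct and shared-context views]
\label{thm:views}
Let $0<\ud\le1/(100m)$. Replace Assumption~\ref{as:range} by the condition that
all diagonal entries of each Laplacian are at least $\ud$. Then both parts of
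Theorem~\ref{thm:main}, and Theorem~\ref{thm:multiple}(i), hold with $d_f$
replaced by either $\|S_P-S_Q\|_{\Fr}$ or $\|\off(S_P^2-S_Q^2)\|_{\Fr}$, and
with $\Omega_f$ replaced by
$$
\Omega_{\mathrm{view}}(m,N,\ell)
=\min\left\{m,\ \frac{z\Lambda(z)}{N\ud^2}\right\},
\qquad z=\ud+\frac1N .
$$
\end{theorem}

The test is unchanged and does not use $\ud$. When $\ud\asymp1/m$, a change of
constant Frobenius size in either view requires order $m^{3/2}$
co-occurrences. A change of constant size per word, meaning a squared distance
of order $m$, requires order $m^{2/3}$.

\section{Conclusion}
\label{sec:conclude}

The choice of a spectral distance determines the rate at which changes in a
text network can be detected, through the modulus \eqref{eq:modulus}. It need
not determine the test. One statistic attains every such rate, with a growing
vocabulary and an unknown number of changes, including in regimes where the
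network cannot be estimated.

The results have three limits. Optimality is in the worst case and up to
absolute constants, which we have neither optimized nor studied numerically.
The matching bounds assume independent co-occurrences, and dependence is
handled only by thinning. Finally, the null hypothesis is equality of networks.
The test therefore does not attribute a change to one view, and it does not
address the cross-view covariance between documents that \citet{Chen2026} use
for that purpose. A growing-vocabulary theory for that diagnostic question
remains open.

\section{Detailed Proof}
\label{sec:proofs}

Weights are extended by zero to $t<10$, and integrals in $t$ run over
$[10,\infty)$ unless limits are shown. For a weight $\eta$, put
$$
w_\eta(x,y)=\int\frac{\eta(t)\,dt}{(x+t)(y+t)} .
$$
Write $w_*$ for $w_{\omega_*}$ and $w_1$ for the case $\eta=1$. If $H\succeq0$
has eigenvalues $h_a$, $R=(H+t)^{-1}$, and a symmetric matrix $Y$ has entries
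$Y_{ab}$ in an eigenbasis of $H$, then
\begin{equation}
\int\eta\,\tr(RYRY)\,dt=\sum_{a,b}w_\eta(h_a,h_b)Y_{ab}^2 .
\label{eq:eigen}
\end{equation}

\subsection{Proof of Proposition~\ref{prop:mean}}

\emph{Step 1: the mean.} For a Poisson process $\Pi$ with finite intensity
$\mu$, the Mecke formula \citep[Chapter~4]{Last2017} states that
$$
\E\sum_{i\ne j}g(x_i,x_j,\Pi-\delta_{x_i}-\delta_{x_j})
=\iint\E g(x,x',\Pi)\,\mu(dx)\mu(dx'),
$$
and likewise for sums over single points. With $R=(H+t)^{-1}$, it gives
\begin{equation}
\E F_\eta=\int\eta\,\E\tr(R\bar\Delta R\bar\Delta)\,dt .
\label{eq:mecke}
\end{equation}
The integrand is nonnegative, and it vanishes if $P=Q$.

The map $A\mapsto\tr(A^{-1}\bar\Delta A^{-1}\bar\Delta)$ is convex on positive
definite matrices. Indeed, put $Y=A^{-1/2}\bar\Delta A^{-1/2}$. Along the line
$A+sA^{1/2}ZA^{1/2}$, the coefficient of $s^2$ is $2\tr(Z^2Y^2)+\tr(ZYZY)$,
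and $|\tr(ZYZY)|\le\tr(Z^2Y^2)$. Since $\E H=\bar H$, Jensen's inequality gives
$\E F\ge\cJ$.

With $\bar R=(\bar H+t)^{-1}$, we have
$\tr\{(\bar R\bar H)^2\}-\tr\{(\bar R\bar\Delta)^2\}
=N^2\tr(\bar RL_P\bar RL_Q)\ge0$. Therefore
$\cJ\le\int_0^\infty\tr\{(\bar R\bar H)^2\}\,dt=\tr\bar H=N$.

\emph{Step 2: the weight.} The function $\omega$ is a distribution function.
By Fubini's theorem,
\begin{equation}
w_\omega(x,y)\ge\int\frac{\omega(t)\,dt}{(x+y+t)^2}=\kappa(x+y),
\qquad
\kappa(\xi):=\int_{[10,\infty)}\frac{d\omega(s)}{\xi+s}.
\label{eq:kappa}
\end{equation}
Let $u\ge0$, $z=u+1/N$ and $Nu/2\le\xi\le2Nu$. Then $\xi+10\ge Nz/2$ and
$2\xi+10\le10Nz$. Restricting the last integral to $s\le\xi+10$ gives
\begin{equation}
\kappa(\xi)\ge\frac{\omega(\xi+10)}{2\xi+10}
\ge\frac{c\min\{1,\sqrt{\ell/M(z)}\}}{Nz}
\ge\frac{c\,\ell}{Nz\Lambda(z)} .
\label{eq:kappalower}
\end{equation}

\emph{Step 3: comparison of the two spectra.} For $A\succ0$, let $\chi(A)$ be
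the quadratic form of $(A\otimes I+I\otimes A)^{-1}$ at $\bar\Delta$. In an
eigenbasis of $A$ with eigenvalues $\lambda_a$, it equals
$\sum_{a,b}\bar\Delta_{ab}^2/(\lambda_a+\lambda_b)$. It is nonincreasing in $A$
and homogeneous of degree $-1$. By \eqref{eq:eigen} and \eqref{eq:kappa},
\begin{equation}
\cJ\ge\int_{[10,\infty)}\chi(\bar H+s/2)\,d\omega(s).
\label{eq:Jchi}
\end{equation}
Fix $s$, and for $0\le u\le1$ put $A_u=N\{uL_P+(1-u)L_Q\}/2+s/2$. Then
$A_u\succeq\min(u,1-u)(\bar H+s/2)$. The derivative $Z_u$ of $A_u^{1/2}$ solves
$A_u^{1/2}Z_u+Z_uA_u^{1/2}=\bar\Delta$. Hence
$$
\|Z_u\|_{\Fr}^2\le\chi(A_u)\le\frac{\chi(\bar H+s/2)}{\min(u,1-u)} .
$$
Integrating $\|Z_u\|_{\Fr}$ over $u$ gives
$\|A_1^{1/2}-A_0^{1/2}\|_{\Fr}^2\le8\chi(\bar H+s/2)$.

Let $x_i$ and $y_j$ be the eigenvalues of $L_P$ and $L_Q$. Let $\pi_{ij}$ be
the squared inner product of the corresponding vectors in two orthonormal
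eigenbases. The matrix $(\pi_{ij})$ is doubly stochastic, and every function
$g$ satisfies
\begin{equation}
\|g(L_P)-g(L_Q)\|_{\Fr}^2=\sum_{i,j}\pi_{ij}\{g(x_i)-g(y_j)\}^2 .
\label{eq:overlap}
\end{equation}
Apply this to $g(x)=(Nx/2+s/2)^{1/2}$ and use
$(a-b)^2/(a+b)\le2(\sqrt a-\sqrt b)^2$. We obtain
$$
\sum_{i,j}\pi_{ij}\frac{N^2(x_i-y_j)^2/4}{N(x_i+y_j)/2+s}
\le16\,\chi(\bar H+s/2).
$$
Integrate against $d\omega(s)$ and use \eqref{eq:kappalower} and
\eqref{eq:Jchi}. With $z_{ij}=x_i+y_j+1/N$, this gives
\begin{equation}
\sum_{i,j}\pi_{ij}\frac{N(x_i-y_j)^2}{z_{ij}\Lambda(z_{ij})}\le C\cJ/\ell .
\label{eq:signal}
\end{equation}

\emph{Step 4: the modulus.} By \eqref{eq:modulus},
$$
\{f(x_i)-f(y_j)\}^2
\le\Omega_f\left\{\frac1m+x_i+y_j
+\frac{N(x_i-y_j)^2}{z_{ij}\Lambda(z_{ij})}\right\}.
$$
Sum against $\pi_{ij}$. Each of the first three terms in braces contributes
one, so \eqref{eq:overlap} and \eqref{eq:signal} give \eqref{eq:domination}.
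\qed

\subsection{Proof of Lemma~\ref{lem:deletion}}

Let $\eta$ be $\omega$ or $\omega_*$. We have $T\ge10$, $0\le\eta\le1$ and
\begin{equation}
\eta(t)^2\le\omega_*(t)+(t/T)\mathbf 1\{t<T\}.
\label{eq:admissible}
\end{equation}
All $O(\cdot)$ terms have absolute constants.

\emph{Step 1: notation.} Fix $t\ge10$, and put $R=(H+t)^{-1}$,
$\Delta=\sum_i\sigma_ib_ib_i^\top$ and $G_{ij}=b_i^\top Rb_j$. The nonzero
eigenvalues of $G$ are those of $HR$, so $0\preceq G\preceq I$. Also
$G_{kk}\le1/t\le1/10$. Define
\begin{align*}
s_k&=\sum_jG_{kj}^2=b_k^\top RHRb_k,\\
q_k&=\sum_{i,j}\sigma_i\sigma_jG_{ki}G_{ij}G_{jk}=b_k^\top R\Delta R\Delta Rb_k,\\
\rho_k&=\sum_jG_{kj}^2(G_{jj}+G_{kk}).
\end{align*}
From $0\preceq G\preceq I$ and $\int_0^\infty h(h+t)^{-2}dt\le1$ we get
\begin{equation}
G_{kk}^2\le s_k\le G_{kk},\quad
0\le q_k\le s_k,\quad
\rho_k\le s_k,\quad
\int s_k\,dt\le1,\quad
\sum_k\rho_k=2\sum_kG_{kk}s_k .
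\label{eq:basic}
\end{equation}

\emph{Step 2: exact deletion formulas.} Let $\mathcal S$ be a set of at most
three indices. Let $r^{\mathcal S}$ be the Gram matrix of
$(b_i)_{i\in\mathcal S}$ with respect to
$(H-\sum_{i\in\mathcal S}b_ib_i^\top+t)^{-1}$. The Woodbury identity gives
$r^{\mathcal S}=(I-G_{\mathcal S})^{-1}-I$, where $G_{\mathcal S}$ is the
principal submatrix. Put $u_i=(1-G_{ii})^{-1}\in[1,10/9]$. For distinct
$i,j,k$ write, in this step only,
$$
x=\sqrt{u_iu_j}\,G_{ij},\qquad
y=\sqrt{u_iu_k}\,G_{ik},\qquad
z=\sqrt{u_ju_k}\,G_{jk}.
$$
These have absolute value at most $1/9$. Inverting the $2\times2$ and
$3\times3$ matrices gives
\begin{equation}
r^{\{i,j\}}_{ij}=\frac{\sqrt{u_iu_j}\,x}{1-x^2},
\qquad
r^{\{i,j,k\}}_{ij}=\frac{\sqrt{u_iu_j}\,(x+yz)}{\Gamma},
\qquad
\Gamma=1-x^2-y^2-z^2-2xyz .
\label{eq:woodbury}
\end{equation}
The first formula and $G_{ij}^2\le G_{ii}G_{jj}$ imply
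\begin{equation}
(r^{\{i,j\}}_{ij})^2=G_{ij}^2\{1+O(G_{ii}+G_{jj})\}.
\label{eq:two}
\end{equation}
Next,
$$
\frac{(x+yz)^2}{\Gamma^2}-\frac{x^2}{(1-x^2)^2}-2xyz
=x^2\{\Gamma^{-2}-(1-x^2)^{-2}\}+2xyz(\Gamma^{-2}-1)+y^2z^2\Gamma^{-2}.
$$
The first term on the right is $O\{x^2(y^2+z^2)\}$. The second is
$O\{|xyz|(x^2+y^2+z^2)\}$, and $|xyz|x^2\le x^2(y^2+z^2)$, with two analogous
bounds. Hence
\begin{equation}
(r^{\{i,j,k\}}_{ij})^2-(r^{\{i,j\}}_{ij})^2
=2u_i^2u_j^2u_kG_{ij}G_{ik}G_{jk}
+O(G_{ij}^2G_{ik}^2+G_{ij}^2G_{jk}^2+G_{ik}^2G_{jk}^2).
\label{eq:three}
\end{equation}

\emph{Step 3: bounded differences.} The difference $\nabla_kF_\eta$ is the
integral against $\eta$ of
\begin{equation}
2\sigma_k\sum_{j\ne k}\sigma_j(r^{\{k,j\}}_{kj})^2
-\sum_{\substack{i\ne j\\ i,j\ne k}}\sigma_i\sigma_j
\{(r^{\{i,j,k\}}_{ij})^2-(r^{\{i,j\}}_{ij})^2\}.
\label{eq:difference}
\end{equation}
By \eqref{eq:two}, the first part equals
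$2\sigma_kb_k^\top R\Delta Rb_k-2G_{kk}^2+O(\rho_k)$.

In the second part, the remainders in \eqref{eq:three} sum to
$O(\sum_iG_{ik}^2s_i+s_k^2)=O(\rho_k)$. Extending the sum of the main terms to
all $(i,j)$ also costs $O(\rho_k)$. The extended sum is
$2u_k\zeta^\top G\zeta$, where $\zeta_i=\sigma_iu_i^2G_{ik}$. Since
$0\preceq G\preceq I$ and $u_i^2-1=O(G_{ii})$,
$$
0\le\zeta^\top G\zeta
\le2q_k+2\sum_i(u_i^2-1)^2G_{ik}^2\le2q_k+C\rho_k .
$$
With $X=\int\eta\,R\Delta R\,dt$, we conclude that
\begin{equation}
|\nabla_kF_\eta|\le C\left\{|b_k^\top Xb_k|
+\int\eta\,G_{kk}^2\,dt+\int\eta\,q_k\,dt+\int\eta\,\rho_k\,dt\right\}.
\label{eq:fourterms}
\end{equation}
Moreover $|b_k^\top R\Delta Rb_k|=|\sum_j\sigma_jG_{kj}^2|\le s_k$. By
\eqref{eq:basic}, each of the four terms is at most one. Thus
$|\nabla_kF_\eta|\le C$.

\emph{Step 4: two scalar inequalities.} For all $x,y\ge0$,
\begin{equation}
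w_\eta(x,y)^2\le Cw_1(x,y)w_*(x,y),
\qquad
\int\frac{\eta(t)^2\,x\,dt}{(x+t)^2(y+t)}\le5w_*(x,y).
\label{eq:scalar}
\end{equation}
For the first, use $\eta\le\sqrt{\omega_*}+\sqrt{t/T}\,\mathbf 1\{t<T\}$. The
Cauchy--Schwarz inequality handles the term $\sqrt{\omega_*}$. For the other
term, assume $x\le y$ and put $y'=y+10$. Then
$$
\int_{10}^T\frac{\sqrt{t/T}\,dt}{(x+t)(y+t)}
\le\frac2{\sqrt T}\int_0^T\frac{dt}{\sqrt t\,(y'+t)}
\le\frac{C}{\sqrt{y'(y'+T)}},
$$
while $w_1(x,y)\ge1/y'$ and $w_*(x,y)\ge1/(y+T)$.

For the second, the term $\omega_*$ in \eqref{eq:admissible} contributes at
most $w_*(x,y)$. For $t\le T$ we have $t/\{T(y+t)\}\le1/(y+T)$. The other term
therefore contributes at most
$$
\frac1{y+T}\int_0^T\frac{x\,dt}{(x+t)^2}
\le\frac{T}{(x+T)(y+T)}
\le4\int_T^{2T}\frac{dt}{(x+t)(y+t)}\le4w_*(x,y).
$$

\emph{Step 5: sums of squares.} Work in an eigenbasis of $H$, and define
$$
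V=\sum_{a,b}w_*(h_a,h_b)\Delta_{ab}^2
=\int\omega_*\sum_{i,j}\sigma_i\sigma_jG_{ij}^2\,dt,
\qquad
Z=\sum_ah_aw_*(h_a,h_a).
$$
We have $hw_*(h,h)\le\ell/m+h/T$, $\tr H=\nu$ and
$G_{kk}^2\le b_k^\top R^2b_k$. Hence
\begin{equation}
\int\omega_*\sum_kG_{kk}^2\,dt\le Z\le\ell+\nu/T .
\label{eq:Z}
\end{equation}
We treat the four terms of \eqref{eq:fourterms} in turn.

(a) For $\xi\in\mathbb R^\nu$, put $Y=\sum_k\xi_kb_kb_k^\top$. Then
$$
\sum_{a,b}w_1(h_a,h_b)Y_{ab}^2
=\int\sum_{i,j}\xi_i\xi_jG_{ij}^2\,dt
\le\sum_i\xi_i^2\int s_i\,dt\le\|\xi\|_2^2 .
$$
Also $\sum_k\xi_kb_k^\top Xb_k=\sum_{a,b}Y_{ab}X_{ab}$ and
$X_{ab}=w_\eta(h_a,h_b)\Delta_{ab}$. Apply Cauchy--Schwarz, maximize over unit
vectors $\xi$, and use \eqref{eq:scalar}:
$$
\sum_k(b_k^\top Xb_k)^2
\le\sum_{a,b}\frac{w_\eta(h_a,h_b)^2}{w_1(h_a,h_b)}\Delta_{ab}^2\le CV .
$$

(b) Let $A=\int\eta R^2dt$. Then
$(\int\eta\,G_{kk}^2dt)^2\le(b_k^\top Ab_k)^2\le b_k^\top A^2b_k$. The sum over
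$k$ is at most $\sum_ah_aw_\eta(h_a,h_a)^2\le CZ$, by \eqref{eq:scalar} and
$w_1\le1$.

(c) Since $\int q_k\,dt\le1$, Cauchy--Schwarz and \eqref{eq:scalar} give
$$
\sum_k\Bigl(\int\eta\,q_k\,dt\Bigr)^2
\le\int\eta^2\sum_kq_k\,dt
=\sum_{a,b}\Delta_{ab}^2\int\frac{\eta^2h_a\,dt}{(h_a+t)^2(h_b+t)}\le5V .
$$

(d) Similarly, by \eqref{eq:admissible}, \eqref{eq:basic} and $tG_{kk}\le1$,
$$
\sum_k\Bigl(\int\eta\,\rho_k\,dt\Bigr)^2
\le2\int\eta^2\sum_kG_{kk}s_k\,dt
\le2\int\omega_*\sum_kG_{kk}^2\,dt+\frac2T\sum_k\int s_k\,dt
\le2Z+\frac{2\nu}T .
$$
Together these give $\sum_k(\nabla_kF_\eta)^2\le C(V+\ell+\nu/T)$.

Finally, \eqref{eq:two}, \eqref{eq:basic} and \eqref{eq:Z} show that
$$
|V-F_{\omega_*}|\le C\int\omega_*\sum_k(G_{kk}^2+\rho_k)\,dt
\le C(\ell+\nu/T).
$$
For a large enough $C_1$ we therefore have $\cV\ge V+\ell+\nu/T\ge0$. This
proves the claim for $F$. The claim for $\cV$ follows from
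$\nabla_k\cV=\nabla_kF_{\omega_*}+C_1/T$ and $\nu/T^2\le\nu/T$. \qed

\subsection{Proof of Proposition~\ref{prop:concentration}}

Write $\Ent(U)=\E(U\log U)-\E U\log\E U$ and $\phi(x)=e^x-1-x$. For a
functional $Y$ of a Poisson process with intensity $\mu$, let $Y_x$ be its
value after a point is added at $x$. The modified logarithmic Sobolev
inequality of \citet{Wu2000}, followed by the Mecke formula, states that
$$
\Ent(e^Y)\le\E\int e^{Y_x}\phi(Y-Y_x)\,\mu(dx)
=\E\Bigl\{e^Y\sum_k\phi(-\nabla_kY)\Bigr\}.
$$
Let $Y$ be $F$, $-F$ or $\cV$. By Lemma~\ref{lem:deletion}, $|Y|$ grows at most
linearly in $\nu$, so all its exponential moments are finite. Since
$\phi(x)\le x^2$ for $|x|\le1$,
\begin{equation}
\Ent(e^{\theta Y})\le B\theta^2\,\E(\cV e^{\theta Y}),
\qquad0\le\theta\le\theta_0:=\frac1{2B}.
\label{eq:entropy}
\end{equation}

First take $Y=\cV$ and $\psi(\theta)=\log\E e^{\theta\cV}$. Then
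\eqref{eq:entropy} reads $(\psi/\theta)'\le B\psi'$. Integration gives
$\psi(\theta_0)/\theta_0-\E\cV\le B\psi(\theta_0)$, so
$\psi(\theta_0)\le\E\cV/B$.

Next take $Y=\pm F$. The variational formula for entropy gives
$$
\theta_0\E(\cV e^{\theta Y})
\le\Ent(e^{\theta Y})+\psi(\theta_0)\E e^{\theta Y}.
$$
Insert this into \eqref{eq:entropy} and use $2B^2\theta^2\le1/2$. The result is
$\Ent(e^{\theta Y})\le4B\theta^2\E\cV\,\E e^{\theta Y}$, which integrates to
$$
\log\E e^{\theta(Y-\E Y)}\le4B\theta^2\E\cV .
$$
Markov's inequality with $\theta=1/(8B)$ gives, for $x\ge0$,
$$
\Pp\{|F-\E F|\ge\E\cV/2+8Bx\}\le2e^{-x}.
$$
Since $\omega_*\le\omega$, \eqref{eq:mecke} gives $\E F_{\omega_*}\le\E F$.
Also $\E\nu/T=\ell/10$. Hence $\E\cV\le\E F+2C_1\ell$, and the choice $x=5\ell$
completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}(i)}

Extend both blocks to infinite independent sequences. The test then differs
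from its Poisson version only by not rejecting when a Poisson size exceeds $N$.
This event has probability at most $2e^{-N/6}$.

If $P=Q$, the signs in the Poisson version are independent and uniform given
the pooled co-occurrences. The rejection probability is therefore at most
$e^{-\ell}$.

Under the alternative, \eqref{eq:domination} gives $\cJ\ge4C_0\ell$ if the
constant in the theorem is large enough. We use only this consequence. It
implies $N\ge\cJ\ge16\ell$. By Propositions~\ref{prop:mean}
and~\ref{prop:concentration}, $F>C_0\ell$ with probability at least
$1-e^{-4\ell}$. The pooled co-occurrences with fresh signs form the Poisson
process in which both networks equal $(P+Q)/2$. Hence
$\E\,\Pp^*(F^*\ge C_0\ell)\le e^{-4\ell}$. By Markov's inequality,
$\Pp^*(F^*\ge C_0\ell)\le e^{-\ell}$ with probability at least
$1-e^{-3\ell}$. The probability of not rejecting is at most
$e^{-4\ell}+e^{-3\ell}+2e^{-16\ell/6}\le e^{-\ell}$. \qed

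\subsection{Proof of Theorem~\ref{thm:main}(ii)}

We first consider independent Poisson counts with means $NP(e)$ and $NQ(e)$,
where $m,N\ge16$ and $1\le\ell\le N$.

\medskip\noindent\emph{Claim.} Let $x\ne y$ lie in $[0,1/2]$. For every test,
the worst error probability over $P=Q$ and the worst error probability over
$d_f^2\ge cK(x,y)\{f(x)-f(y)\}^2$ sum to at least $e^{-C\ell}$.

\medskip
A \emph{unit} consists of two disjoint edges on four words that belong to no
other unit. We use at most $m/8$ units. One further unit receives all remaining
mass, split equally between its edges. The vectors $b_e$ of these edges are
orthonormal, so the nonzero eigenvalues of the Laplacian are the nonzero edge
masses. Assumption~\ref{as:range} holds in each construction below.

\emph{Construction A.} Let $x'\ne y'$ lie in $[0,1/2]$. Put
$$
v'=N(\sqrt{x'}-\sqrt{y'})^2,
\qquad
M'=\lfloor\min\{m/8,\,1/(x'+y')\}\rfloor\ge1,
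$$
and let $k$ be an integer with $1\le k\le M'$. Form $k$ groups of
$g=\lfloor M'/k\rfloor$ units. Under the null, every edge in these groups has
mass $(x'+y')/2$ in both networks. Under the alternative, choose independently
in each group a uniform unit and a uniform ordering of its two edges. Give them
masses $(x',y')$ under $P$ and $(y',x')$ under $Q$. Then
$d_f^2=2k\{f(x')-f(y')\}^2$.

For Poisson laws with means $\lambda_1,\lambda_2$ and reference mean
$\lambda_0$, the expected product of the two likelihood ratios is
$\exp\{(\lambda_1-\lambda_0)(\lambda_2-\lambda_0)/\lambda_0\}$. The likelihood
ratio of our mixture therefore has second moment
$$
A=\left[1+\frac1g
\left\{\cosh\frac{2N(x'-y')^2}{x'+y'}-1\right\}\right]^k
\le\left[1+\frac{\cosh(4v')-1}{g}\right]^k .
$$
Consequently
\begin{equation}
\log A\le4kv',
\qquad\text{and}\qquad
\log A\le C(kv')^2/M'\ \text{ if }v'\le1 .
\label{eq:A}
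\end{equation}
By Cauchy--Schwarz, a test of level $a$ has average power at most $\sqrt{aA}$.
Its two errors thus sum to at least $1/(4A)$.

\emph{The claim when $x+y\ge1/N$.} Write $K=K(x,y)$, $M=M(x+y)\ge1$ and
$v=N(\sqrt x-\sqrt y)^2$. The definition of $K$ gives
$$
K\le M,\qquad Kv\le2(\ell+\sqrt{\ell M}).
$$
Put $v_0=1$ if $\ell\le M$ and $v_0=\ell$ otherwise, and let
$r=\lceil\sqrt{v/v_0}\,\rceil$. Divide the interval between $\sqrt x$ and
$\sqrt y$ into $r$ equal parts. The squared endpoints $x',y'$ of some part
satisfy
$$
|f(x')-f(y')|\ge|f(x)-f(y)|/r .
$$
For this pair, $v'=v/r^2\le v_0$ and $M'\ge M/16$.

If $r=1$, then $r^2K\le M$. If $r>1$, then $r^2\le4v/v_0$, and so
$r^2K\le16M$. The choice $k=\min\{M',\lceil r^2K\rceil\}$ thus gives
$k\ge r^2K/256$. The alternative in Construction~A is therefore far enough from
the null. Moreover
$$
kv'\le Kv+v_0\le3(\ell+\sqrt{\ell M}).
$$
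Use the first bound in \eqref{eq:A} when $\ell>M$ and the second when
$\ell\le M$. In both cases $\log A\le C\ell$.

\emph{The claim when $x+y<1/N$.} Put $M_*=\min(m,N)$ and
$\vartheta=N^2(x-y)^2$. Let $c_1\le1/16$ be a small absolute constant, to be
fixed below. Suppose first that $\ell>M_*$ or $c_1K<1$. In the former case
$K\le m<\ell$, so in both cases $K\le C\ell$. Also $v\le1$. Construction~A with
$(x',y')=(x,y)$ and $k=\min\{M',\lceil K\rceil\}$ then proves the claim.

In the remaining case, $K\vartheta\le4\sqrt{\ell M_*}\le4M_*$, and we use a
second construction.

\emph{Construction B.} Take $k=\lfloor c_1K\rfloor$ \emph{rare} units and
$M_0=\lfloor M_*/16\rfloor$ \emph{common} units, and permute their positions
uniformly at random. Each edge of a common unit has mass $2/N$ in both
networks. Under $P$, the rare units independently have masses $(x,y)$ or
$(y,x)$ with equal probability. Under $Q$, they have the same masses in the
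null and the reversed masses in the alternative. These units have total mass at
most $1/4+1/16$. Under the alternative, $d_f^2=2k\{f(x)-f(y)\}^2$.

Let $p_+=\Poi(Nx)\otimes\Poi(Ny)$, and let $p_-$ be its reversal. Write
$\varrho_0$ and $\varrho_1$ for the laws of the four counts of a rare unit
under the null and the alternative. Then
$$
\varrho_0-\varrho_1=\tfrac12(p_+-p_-)\otimes(p_+-p_-).
$$
The counts of a common unit have law $h=\Poi(2)^{\otimes4}$. Since $Nx+Ny<1$,
$$
|(p_+-p_-)(i,j)|\le\frac{|i-j|\sqrt\vartheta}{i!\,j!}
\le\frac{2^{i+j}\sqrt\vartheta}{i!\,j!},
\qquad
|(p_+-p_-)(1,0)|\ge e^{-1}\sqrt\vartheta .
$$
Thus $|\varrho_0-\varrho_1|\le C\vartheta h$ pointwise, and the total variation
distance $\beta$ between $\varrho_0$ and $\varrho_1$ lies between $c\vartheta$
and $C\vartheta$. Put $\mu_j=(\varrho_j-\varrho_{1-j})_+/\beta$. It follows
that there are an absolute constant $\gamma\in(0,1/4]$ and probability laws
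$\varrho_*,h_*$ with
$$
\varrho_j=(1-\beta)\varrho_*+\beta\mu_j,
\qquad
h=(1-2\gamma)h_*+\gamma\mu_0+\gamma\mu_1 .
$$

Generate the counts from these mixtures. Let $I_1\sim\Bin(k,\beta)$ and
$I_2\sim\Bin(M_0,2\gamma)$ be the numbers of rare and common units drawn from
$\mu_0$ or $\mu_1$. They are independent, with the same laws under both
hypotheses. Given them, the number of units drawn from $\mu_1$ is $U$ under the
null and $U+I_1$ under the alternative, where $U\sim\Bin(I_2,1/2)$. Because of
the random permutation, the law of the data given these three numbers does not
depend on the hypothesis. The two errors of any test therefore sum to at least
$$
\E\sum_u\min\{\Pp(U=u\mid I_1,I_2),\ \Pp(U+I_1=u\mid I_1,I_2)\}
\ge\Pp\{U\ge(I_1+I_2)/2\}.
$$

Condition on $I_1\le I_2$ with $I_2\ge1$, and let
$u=\lceil(I_1+I_2)/2\rceil$. A binomial variable is at least the integer part
of its mean with probability at least $1/2$. Apply this to $\Bin(I_2,u/I_2)$,
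whose likelihood ratio with respect to $\Bin(I_2,1/2)$ has second moment
$\{1+(2u/I_2-1)^2\}^{I_2}$. Cauchy--Schwarz gives
$$
\Pp(U\ge u\mid I_1,I_2)\ge\tfrac14\exp\{-(I_1+1)^2/I_2\}.
$$
If $I_1=I_2=0$, the conditional probability is one.

We have $\E I_1\le Cc_1\sqrt{\ell M_*}$ and $\E I_2\ge\gamma M_*/16$. Fix $c_1$
so small that $2\E I_1\le\E I_2$. With probability at least $1/4$, both
$I_1\le2\E I_1$ and $I_2\ge\lfloor\E I_2\rfloor$. On this event $I_1\le I_2$,
and either $I_2=0$ or $(I_1+1)^2/I_2\le C\ell$. The errors thus sum to at least
$e^{-C\ell}$, which proves the claim.

\emph{From Poisson to fixed sample sizes.} Suppose that a test with $N$
observations per block has both errors at most $e^{-\ell}$ at squared
separation $\epsilon^2$. A majority vote over an odd number $r$ of independent
copies has errors at most
$\{4e^{-\ell}(1-e^{-\ell})\}^{r/2}\le e^{-cr\ell}$. Poisson samples of
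intensity $N'=2rN$ supply the required observations except with probability
$2e^{-rN/4}\le2e^{-r\ell/4}$. For a large absolute constant $r$, the resulting
errors sum to less than the bound in the claim. Apply the claim with $N'$ and a
pair $(x,y)$ attaining at least half of $\Omega_f(m,N',\ell)$. It gives
$\epsilon^2>c\,\Omega_f(m,N',\ell)$, and stability of the modulus completes the
proof. \qed

\subsection{Proofs of Theorem~\ref{thm:multiple} and Corollary~\ref{cor:mixing}}

\emph{Part (i).} Call a window \emph{strong} if each of its outer thirds has a
constant network and these two networks satisfy $\cJ\ge4C_0\ell_N$. By the
proof of Theorem~\ref{thm:main}(i), the test errs with probability at most
$e^{-\ell_N}$ on a strong window or on a window containing no change. There are
at most $n/N$ windows at scale $N$, and
$$
\sum_N\frac nNe^{-\ell_N}=\delta\sum_N\frac Nn\le\delta .
$$
Work on the event that none of these errors occurs. The output is then valid.

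Suppose that $\tau_j$ satisfies \eqref{eq:boundary}, and write
$\ell=\log\{n/(\delta N_j)\}$. By \eqref{eq:domination} and the bound
$\cJ\le N_j$, a large constant in \eqref{eq:boundary} makes $N_j/\ell$ as large
as we wish. Let $N$ be the largest power of two not exceeding $N_j/8$. Then
$N>N_j/16$ and $\ell\le\ell_N\le C\ell\le N$. Choose the multiple $s$ of $N$
with $s+N\le\tau_j<s+2N$. The outer thirds of $(s,s+3N]$ lie in the two regimes
adjacent to $\tau_j$. By stability and \eqref{eq:domination}, this window is
strong, so it is rejected.

Some reported window of length at most $3N$ must meet it. That window lies in
$(\tau_j-5N,\tau_j+5N]$ and contains a change. Since $5N<N_j$, it isolates
$\tau_j$.

\emph{Part (ii).} Put $\ell'=\ell-\log8$. Since $\ell\ge\log24$, we have
$\ell'\ge\max\{1,\ell/3\}$. Apply Theorem~\ref{thm:main}(ii) with
$\lfloor m/2\rfloor$ words and error level $e^{-\ell'}$. The sample space is
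finite, so the randomized tests form a compact convex set. The minimax theorem
gives a finitely supported prior on null and alternative pairs under which
every test has average error at least $e^{-\ell'}$. By stability, its
alternative pairs satisfy $d_f^2\ge c\,\Omega_f(m,N,\ell)$.

Form $J_0=\lfloor n/(2N)\rfloor\ge n/(4N)$ consecutive stretches of length
$2N$. For each, draw an independent pair from this prior and use its two
networks on the two halves of the stretch. Let successive stretches use
alternate halves of the vocabulary, so that every boundary between them is a
change. Fill any remaining positions with a fixed network on the next half of
the vocabulary. Adding unused words does not alter $d_f$.

Suppose that an output is valid and isolates all changes described in (ii).
The midpoint of a stretch is then a change exactly when a reported interval
contains it and lies within that stretch. The output thus solves $J_0$
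independent testing problems. The posterior factorizes over these problems, so
this happens with average probability at most
$$
(1-e^{-\ell'})^{J_0}\le e^{-2\delta}<1-\delta .
$$

\emph{Corollary~\ref{cor:mixing}.} Separate the terms of the subsequence one at
a time. By the triangle inequality, its law is within total variation
$n\beta(g)$ of the product of its marginals. Apply part (i) to that product.
\qed

\subsection{Proof of Corollary~\ref{cor:power}}

With $s=x+y$, we have $|x^\alpha-y^\alpha|\asymp|x-y|s^{\alpha-1}$. Also
$|x-y|\le s$, with equality when $y=0$. Hence, with $z=s+1/N$,
$$
\Omega_f\asymp\sup_{0<s\le1}\min\{g_1(s),g_2(s)\},
\qquad
g_1(s)=M(s)s^{2\alpha},
\qquad
g_2(s)=\frac{z\Lambda(z)s^{2\alpha-2}}{N}.
$$

Let $\ell=1$. For $s\ge1/N$, the minimum is of order
$s^{2\alpha-1}\sqrt{M(s)}/N$. This is piecewise a power of $s$. Its maximum
occurs at $s=1$, at $s=1/N$, or, when $m\le N$, at $s=1/m$. The first and last
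points give $1/N$ and $m^{3/2-2\alpha}/N$.

For $s\le1/N$, we have $g_2(s)\asymp s^{2\alpha-2}\sqrt{\min(m,N)}/N^2$, which
is nonincreasing. If $m\le N^{3/2}$, it meets $g_1$ at
$$
s_*=\frac{\min(m,N)^{1/4}}{N\sqrt m}\le\min\{1/m,1/N\}.
$$
The supremum over this range is then of order $ms_*^{2\alpha}$. If
$m\ge N^{3/2}$, the two functions meet at $N^{-3/2}$. The supremum is then of
order $\sup_{s\le N^{-3/2}}g_1(s)\asymp m^{1-2\alpha}+N^{3/2-3\alpha}$. This
proves the first formula.

Now let $\alpha=1/2$ and $1\le\ell\le N$, and put $\Lambda_*=\Lambda(1/N)$.
Then $g_1(s)=\min(ms,1)$ and $g_2(s)\le\Lambda_*/N+\Lambda_*/(N^2s)$. Hence
$\Omega_f\le C\min\{1,(\Lambda_*+\sqrt{m\Lambda_*})/N\}$, which has the order in
\eqref{eq:root}. This order is attained at $s=1/2$ when $\ell>m$, and at
$s\asymp\sqrt{\Lambda_*/m}/N$ when $\ell\le m$.

The inequality $\|(A^\top A)^{1/2}-(A'^\top A')^{1/2}\|_{\Fr}
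\le\sqrt2\,\|A-A'\|_{\Fr}$ of \citet{Araki1981} shows that the Procrustes
distance lies between $d_f/\sqrt2$ and $d_f$ for $f(x)=\sqrt x$. This gives the
last assertion. \qed

\subsection{Proof of Theorem~\ref{thm:views}}

Since $\|S_P\|_{\mathrm{op}},\|S_Q\|_{\mathrm{op}}\le1$, we have
$\|\off(S_P^2-S_Q^2)\|_{\Fr}\le2\|S_P-S_Q\|_{\Fr}$. It suffices to prove the
upper bounds for the direct view and the lower bound for the shared-context
view.

\emph{Upper bounds.} Let $\bar D=(D_P+D_Q)/2$, with diagonal entries $d_a$, and
let $E_P=(D_P\bar D^{-1})^{1/2}$. Then
$\bar D^{-1/2}(D_P-L_P)\bar D^{-1/2}=E_PS_PE_P$, and
$$
\|S_P-E_PS_PE_P\|_{\Fr}\le(1+\sqrt2)\|I-E_P\|_{\Fr}
\le C\|\bar D^{-1}(D_P-D_Q)\|_{\Fr}.
$$
The same holds for $Q$. In the coordinate basis, therefore,
\begin{equation}
\|S_P-S_Q\|_{\Fr}^2\le C\sum_{a,b}\frac{(L_P-L_Q)_{ab}^2}{d_ad_b}.
\label{eq:viewbound}
\end{equation}
The map $R\mapsto\tr(R\bar\Delta R\bar\Delta)$ is nondecreasing on positive
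semidefinite matrices, and $\bar H\preceq2N\bar D$. By \eqref{eq:eigen},
\eqref{eq:kappa} and \eqref{eq:kappalower},
$$
\cJ\ge c\,\ell N\sum_{a,b}
\frac{(L_P-L_Q)_{ab}^2}{z_{ab}\Lambda(z_{ab})},
\qquad z_{ab}=d_a+d_b+\frac1N .
$$
Since $d_a,d_b\ge\ud$ and $\Lambda$ is nonincreasing, we have
$z_{ab}\Lambda(z_{ab})\le2d_ad_b\,z\Lambda(z)/\ud^2$, where $z=\ud+1/N$.
Combining this with \eqref{eq:viewbound} and $\|S_P-S_Q\|_{\Fr}^2\le4m$ gives
$$
\|S_P-S_Q\|_{\Fr}^2\le\Omega_{\mathrm{view}}\,(4+C\cJ/\ell).
$$
This replaces \eqref{eq:domination} in the proofs of
Theorems~\ref{thm:main}(i) and~\ref{thm:multiple}(i). The modulus
$\Omega_{\mathrm{view}}$ is also stable, so those proofs apply unchanged.

\emph{Lower bound.} Repeat the proof of Theorem~\ref{thm:main}(ii) with
$x=4\ud$, $y=2\ud$ and $f(u)=u/\ud$. For these values
$K(x,y)\asymp\Omega_{\mathrm{view}}$. Change only the placement of the edges.
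Make each unit a star on its four words, with two variable edges as before and
a third edge of fixed mass $2\ud$. Join all words outside these units by a path
whose edges have mass $2\ud$. Add the remaining mass to one edge of this path;
it is nonnegative because $\ud\le1/(100m)$.

Every variable edge has mass at least $2\ud$, so the degree floor holds. The
fixed edges have the same Poisson means in all networks of a construction, so
the bounds on the testing errors are unchanged. In a star with edge masses
$p_1,p_2,p_3$, the entry of $S_P^2$ between leaves $i\ne j$ is
$\sqrt{p_ip_j}/(p_1+p_2+p_3)$. Exchanging two masses $x',y'\in[2\ud,4\ud]$
therefore changes an off-diagonal entry by at least
$c|x'-y'|/\ud=c|f(x')-f(y')|$. The alternatives thus satisfy
$\|\off(S_P^2-S_Q^2)\|_{\Fr}^2\ge c\,\Omega_{\mathrm{view}}$. \qed

\begin{thebibliography}{99}
\small

\bibitem[Araki and Yamagami(1981)]{Araki1981}
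Araki, H. and Yamagami, S. (1981). An inequality for Hilbert--Schmidt norm.
\emph{Communications in Mathematical Physics} 81, 89--96.

\bibitem[Bachmann and Peccati(2016)]{Bachmann2016}
Bachmann, S. and Peccati, G. (2016). Concentration bounds for geometric Poisson
functionals: logarithmic Sobolev inequalities revisited. \emph{Electronic
Journal of Probability} 21.

\bibitem[B\u{a}descu et~al.(2019)]{Badescu2019}
B\u{a}descu, C., O'Donnell, R. and Wright, J. (2019). Quantum state
certification. \emph{Proceedings of STOC}.

\bibitem[Baranowski et~al.(2019)]{Baranowski2019}
Baranowski, R., Chen, Y. and Fryzlewicz, P. (2019). Narrowest-over-threshold
detection of multiple change points and change-point-like features.
\emph{Journal of the Royal Statistical Society B} 81, 649--672.

\bibitem[Batu et~al.(2013)]{Batu2013}
Batu, T., Fortnow, L., Rubinfeld, R., Smith, W.~D. and White, P. (2013).
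Testing closeness of discrete distributions. \emph{Journal of the ACM} 60.

\bibitem[Boucheron et~al.(2003)]{Boucheron2003}
Boucheron, S., Lugosi, G. and Massart, P. (2003). Concentration inequalities
using the entropy method. \emph{Annals of Probability} 31, 1583--1614.

\bibitem[Chan et~al.(2014)]{Chan2014}
Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal
algorithms for testing closeness of discrete distributions. \emph{Proceedings
of SODA}.

\bibitem[Chen et~al.(2026)]{Chen2026}
Chen, F., Cai, Y., Zhou, L. and Ma, T.~F. (2026). Laplacian $U$-processes for
multiple change-point detection in dependent text networks: an application to
historical Chinese articles. arXiv:2609.19306.

\bibitem[Daskalakis et~al.(2018)]{DKW2018}
Daskalakis, C., Kamath, G. and Wright, J. (2018). Which distribution distances
are sublinearly testable? \emph{Proceedings of SODA}.

\bibitem[Diakonikolas et~al.(2021)]{DGKPP2021}
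Diakonikolas, I., Gouleakis, T., Kane, D.~M., Peebles, J. and Price, E. (2021).
Optimal testing of discrete distributions with high probability.
\emph{Proceedings of STOC}.

\bibitem[Diakonikolas and Kane(2016)]{DK2016}
Diakonikolas, I. and Kane, D.~M. (2016). A new approach for testing properties
of discrete distributions. \emph{Proceedings of FOCS}.

\bibitem[Donoho and Liu(1991)]{Donoho1991}
Donoho, D.~L. and Liu, R.~C. (1991). Geometrizing rates of convergence, II.
\emph{Annals of Statistics} 19, 633--667.

\bibitem[Dryden et~al.(2009)]{Dryden2009}
Dryden, I.~L., Koloydenko, A. and Zhou, D. (2009). Non-Euclidean statistics for
covariance matrices, with applications to diffusion tensor imaging.
\emph{Annals of Applied Statistics} 3, 1102--1123.

\bibitem[Fan et~al.(2025)]{Fan2025}
Fan, Y., Liu, J., Lv, J. and Sun, A. (2025). MOSAIC: minimax-optimal
sparsity-adaptive inference for change points in dynamic networks.
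arXiv:2509.06303.

\bibitem[Ghoshdastidar et~al.(2020)]{Ghoshdastidar2020}
Ghoshdastidar, D., Gutzeit, M., Carpentier, A. and von Luxburg, U. (2020).
Two-sample hypothesis testing for inhomogeneous random graphs. \emph{Annals of
Statistics} 48, 2208--2229.

\bibitem[Hagrass et~al.(2024)]{Hagrass2024}
Hagrass, O., Sriperumbudur, B. and Li, B. (2024). Spectral regularized kernel
two-sample tests. \emph{Annals of Statistics} 52, 1076--1101.

\bibitem[Hammond et~al.(2013)]{Hammond2013}
Hammond, D.~K., Gur, Y. and Johnson, C.~R. (2013). Graph diffusion distance: a
difference measure for weighted graphs based on the graph Laplacian exponential
kernel. \emph{Proceedings of IEEE GlobalSIP}.

\bibitem[Last and Penrose(2017)]{Last2017}
Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}.
Cambridge University Press.

\bibitem[Luo and Krishnamurthy(2024)]{Luo2024}
Luo, R. and Krishnamurthy, V. (2024). Fr\'echet-statistics-based change point
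detection in dynamic social networks. \emph{IEEE Transactions on Computational
Social Systems} 11.

\bibitem[Milo\v{s}evi\'c and Perovi\'c(2026)]{Milosevic2026}
Milo\v{s}evi\'c, B. and Perovi\'c, L. (2026). Change-point analysis of textual
data: a flexible approach. arXiv:2611.12837.

\bibitem[Nussbaum and Szko{\l}a(2009)]{Nussbaum2009}
Nussbaum, M. and Szko{\l}a, A. (2009). The Chernoff lower bound for symmetric
quantum hypothesis testing. \emph{Annals of Statistics} 37, 1040--1057.

\bibitem[Paninski(2008)]{Paninski2008}
Paninski, L. (2008). A coincidence-based test for uniformity given very
sparsely sampled discrete data. \emph{IEEE Transactions on Information Theory}
54, 4750--4755.

\bibitem[Petz(1996)]{Petz1996}
Petz, D. (1996). Monotone metrics on matrix spaces. \emph{Linear Algebra and
its Applications} 244, 81--96.

\bibitem[Pilliat et~al.(2023)]{Pilliat2023}
Pilliat, E., Carpentier, A. and Verzelen, N. (2023). Optimal multiple
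change-point detection for high-dimensional data. \emph{Electronic Journal of
Statistics} 17, 1240--1315.

\bibitem[Severn et~al.(2022)]{Severn2022}
Severn, K.~E., Dryden, I.~L. and Preston, S.~P. (2022). Manifold valued data
analysis of samples of networks, with applications in corpus linguistics.
\emph{Annals of Applied Statistics} 16, 368--390.

\bibitem[Wang et~al.(2021)]{Wang2021}
Wang, D., Yu, Y. and Rinaldo, A. (2021). Optimal change point detection and
localization in sparse dynamic networks. \emph{Annals of Statistics} 49,
203--232.

\bibitem[Wu(2000)]{Wu2000}
Wu, L. (2000). A new modified logarithmic Sobolev inequality for Poisson point
processes and several applications. \emph{Probability Theory and Related
Fields} 118, 427--438.

\end{thebibliography}
\end{document}
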